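# On the Cost of Concave Augmenting Functions for Convex Problems with a Single Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gasimov and Rubinov proposed augmented Lagrangians with the augmenting functions $|z|^k$, $0<k<1$, and warned that they may spoil the structure of a convex problem. We measure this loss by the number of first-order oracle calls needed to minimize the Lagrangian to accuracy $\varepsilon$, for fixed parameters $y\ge0$, $r>0$. The problems are convex, with bounded domain, unrestricted dimension and $\nu$-Hölder subgradients. For every concave nondecreasing augmenting function we give lower and upper bounds that agree up to constant factors in the count and in the accuracy. The lower bound covers randomized methods. For $|z|^k$ the order is $\varepsilon^{-\max(p+1/2,\,p/k)}$, where $p=2/(1+3\nu)$, with an extra logarithm exactly at $k=4/(5+3\nu)$. A piecewise linear augmenting function gives saddle points for the same problems at cost $\varepsilon^{-p/k}$, and no concave nondecreasing one does so at a smaller order of cost.

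**Key words:** Augmented Lagrangians, Concave augmenting functions, Oracle complexity, Lower bounds

## 1. Introduction

The choice of an augmenting function has two effects. It decides which problems have a saddle point of the augmented Lagrangian, and it decides how hard this Lagrangian is to minimize. The first effect has been studied in great generality (see [7] and references therein). This paper is about the second.

For problems with a single constraint, Gasimov and Rubinov [5, Section 6] recommend $\sigma_k(z)=|z|^k$ with small $k$, since decreasing $k$ preserves saddle points and can create new ones. They note that convex structure may be lost. Their supergradient method minimizes the Lagrangian at every iteration, and for this step they refer to general methods of global optimization [5, Remark 8.6]. Later analyses of such methods also take this step as given [2, 3]. Its cost is well understood for the convex quadratic augmentation (see [17] and references therein).

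We determine this cost for concave augmenting functions and convex problems. If the data have $\nu$-Hölder subgradients, convex minimization needs $\Theta(\varepsilon^{-p})$ oracle calls, where $p=2/(1+3\nu)$ [6, 9, 10]. We show that the Lagrangian with $\sigma_k$, $0<k<1$, needs $\Theta(R_k(\varepsilon))$ calls, where

$$
R_k(\varepsilon)=\begin{cases}\varepsilon^{-p-1/2}&\text{if } k_*<k<1,\\ \varepsilon^{-p-1/2}\log(1/\varepsilon)&\text{if } k=k_*,\\ \varepsilon^{-p/k}&\text{if } 0<k<k_*,\end{cases}\qquad k_*=\frac4{5+3\nu}. \tag{1.1}
$$

The threshold is $4/5$ for nonsmooth problems and $1/2$ for smooth ones. Behind (1.1) is a general theorem, which expresses the cost of each concave nondecreasing augmenting function through a weighted covering of its graph by lines. We use it to find the cheapest such function of a given strength. It turns out that $\sigma_k$ can be improved exactly when $k_*\le k<1$. We also show that penalizing $m$ constraints separately, instead of merging them as in [5], multiplies (1.1) by $\varepsilon^{-(m-1)/2}$.

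The upper bounds use a familiar idea: replace a concave term by affine pieces and solve one convex problem per piece. Vavasis [15] did this for indefinite quadratic programs. Bounds on the number of pieces or subproblems are given in [12, 13], but they do not exclude that the subproblems share most of their work. Our main contribution is the lower bound, which shows that in the worst case they cannot.

The closest earlier result known to us is the transfer theorem of Basu, Jiang, Kerger and Molinaro [1], where equally hard convex problems are placed on the fibres of a mixed-integer program. Here the domain is convex, the outer function is prescribed and need not be Lipschitz, and problems of very different difficulty must be combined into one smooth convex function. We use the chains of affine functions of [6, 10], a weighted form of Nesterov's smoothing [11], and hidden random directions as in [16].

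## 2. Preliminaries

### 2.1. CONVEX PROBLEMS AND THEIR LAGRANGIANS

Fix $\nu\in[0,1]$ and put $p=2/(1+3\nu)\in[1/2,2]$. Let $\mathcal C^m$ be the class of feasible problems

$$\text{minimize } f(x)\ \text{ subject to } x\in X,\quad g_l(x)\le0\quad(l=1,\dots,m),$$

with the following properties. The set $X\subset\mathbb R^n$ is convex and compact, its Euclidean diameter is at most 3, and $n$ is arbitrary. Each $h\in\{f,g_1,\dots,g_m\}$ is convex and comes with a selection $h'$ of subgradients such that

$$\|h'(x)-h'(x')\|\le\|x-x'\|^\nu,\qquad x,x'\in X,\ x\ne x'. \tag{2.1}$$

The constants are normalizations. For $\nu=0$, all convex functions with subgradients of norm at most $1/2$ qualify. The optimal value is denoted by $M$. If $m=1$ we write $f_1$ for $g_1$.

As in [5, Section 6], the constraint is truncated at level 1 before it enters the Lagrangian, so only the values of the augmenting function on $[0,1]$ matter. Let $\mathcal S$ be the set of continuous concave nondecreasing functions $\sigma$ on $[0,1]$ with $\sigma(0)=0$ and $\sigma(t)\ge t$. For $\sigma\in\mathcal S$, $y\ge0$ and $r>0$, the Lagrangian (6.2) of [5] is $f+\varphi(f_1^+)$, where

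$$\varphi(t)=y\min(t,1)+r\sigma(\min(t,1)),\qquad t\ge0. \tag{2.2}$$

Algorithm 8.1 of [5], applied to the constraint $\min(f_1^+,1)=0$, minimizes such functions and never produces a negative $y$.

We call $\varphi:\mathbb R_+\to\mathbb R_+$ *admissible* if it is continuous, concave, nondecreasing, zero at 0 and constant on $[1,\infty)$. Thus (2.2) is admissible. More generally, $\Phi:\mathbb R^m_+\to\mathbb R_+$ will denote a continuous concave nondecreasing function with $\Phi(0)=0$, and

$$L(x)=f(x)+\Phi(g^+(x)),\qquad q=\min_{x\in X}L(x).$$

Always $q\le M$. In the case (2.2), $q$ is the value of the dual function at $(y,r)$. This pair is an *exact parameter* if $q=M$, or equivalently if it forms a saddle point with a solution of the problem.

### 2.2. COMPLEXITY

A method knows $X,\nu,\Phi$ and $\varepsilon$. A call at $x\in X$ returns the values and selected subgradients of $f,g_1,\dots,g_m$ at $x$. All other computations are free. There are two tasks:

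(A) find $x\in X$ with $L(x)\le q+\varepsilon$;

(B) find a number within $\varepsilon$ of $q$.

Let $N(\Phi,\varepsilon)$ be the least $N$ such that some method making at most $N$ calls performs the task for every problem in $\mathcal C^m$. All our results hold for either task, and both for deterministic methods and for randomized methods with success probability at least $2/3$. We therefore use one symbol for the four quantities.

### 2.3. COVERS AND SEPARATED SETS

A *$\delta$-cover* of an admissible $\varphi$ is a finite family of affine functions $\ell_i$, with slopes $\lambda_i\ge0$, such that $\varphi\le\min_i\ell_i\le\varphi+\delta$ on $\mathbb R_+$. Put

$$W(\varphi,\delta)=\inf\sum_i\Big(\frac{1+\lambda_i}{\delta}\Big)^p,$$

where the infimum is over all $\delta$-covers.

A finite nonempty set $Z\subset\mathbb R_+^m$ is *$\delta$-separated* for $\Phi$ if, for every affine $\ell\ge\Phi$, at most one $z\in Z$ satisfies $\ell(z)<\Phi(z)+\delta$. Let $\mathbf 1=(1,\dots,1)$, and let $\eta(z)\in(0,\delta]$ be the unique solution of

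$$\eta+\Phi(z+\eta\mathbf 1)-\Phi(z)=\delta. \tag{2.3}$$

Put $V(Z)=\sum_{z\in Z}\eta(z)^{-p}$.

For $0\le s<t$, let $\Gamma(s,t)$ be the maximum on $[s,t]$ of the difference between $\varphi$ and its chord over $[s,t]$. Note that $\Gamma(s,t)\le\varphi(t)-\varphi(s)$.

**LEMMA 2.1.** *Let $\varphi$ be admissible and let $\lambda$ be the slope of its chord over $[s,t]$.*

*(1) If $\Gamma(s,t)\le\delta$, then the chord raised by $\delta$ majorizes $\varphi$ on $\mathbb R_+$ and is at most $\varphi+\delta$ on $[s,t]$.*

*(2) If $\Gamma(s,t)\ge\delta$, then $t\ge s+\eta(s)$. If $t\ge s+\eta(s)$, then $(1+\lambda)/\delta\le1/\eta(s)$.*

*(3) If $t_0<\dots<t_K$ and $\Gamma(t_j,t_{j+1})\ge\delta$ for all $j<K$, then $\{t_0,\dots,t_K\}$ is $\delta$-separated.*

*Proof.* (1) By concavity, the line of the chord lies below $\varphi$ on $[s,t]$ and above it elsewhere.

(2) Write $\eta=\eta(s)$. The first claim follows from $\varphi(t)-\varphi(s)\ge\delta>\varphi(s+\eta)-\varphi(s)$. For the second, concavity gives $\lambda\le(\varphi(s+\eta)-\varphi(s))/\eta=\delta/\eta-1$.

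(3) Let $\ell\ge\varphi$ be affine. The function $D=\ell-\varphi$ is convex and nonnegative. If $D<\delta$ at two of the points, then $D<\delta$ at two consecutive ones. Between these, $\varphi$ minus its chord equals the chord of $D$ minus $D$. This is less than $\delta$, a contradiction. □

**PROPOSITION 2.1.** *For every admissible $\varphi$ and every $\delta>0$ there is a $\delta$-separated set $Z\subset[0,1]$ with $W(\varphi,\delta)\le2V(Z)$.*

*Proof.* Let $t_0=0$. While $t_j<1$ and $\Gamma(t_j,1)\ge\delta$, choose by continuity $t_{j+1}\in(t_j,1]$ with $\Gamma(t_j,t_{j+1})=\delta$. Each step increases $\varphi$ by at least $\delta$, so the process stops at some $t_K$. The set $Z=\{t_0,\dots,t_K\}$ is $\delta$-separated by Lemma 2.1(3).

Put $t_{K+1}=\max(1,t_K+\eta(t_K))$. For all $j\le K$ we have $\Gamma(t_j,t_{j+1})\le\delta$ and $t_{j+1}\ge t_j+\eta(t_j)$. The raised chords over these intervals and the constant $\varphi(1)$ form a $\delta$-cover. By Lemma 2.1(2), $W(\varphi,\delta)\le V(Z)+\delta^{-p}\le2V(Z)$. □

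## 3. An Upper Bound

The next lemma is known in substance [9]. We include a proof, which combines the accelerated scheme of [14] with the treatment of Hölder continuity in [4].

**LEMMA 3.1.** *Let $h$ be the maximum of finitely many convex functions $h_l$ on $X$, each satisfying (2.1) with the right-hand side multiplied by $H$. From their values and subgradients at $N$ points one can compute $x_N\in X$ with $h(x_N)-\min_Xh\le37HN^{-1/p}$.*

*Proof.* Put $\rho=N^{-3/2}$, $\Lambda=H\rho^{\nu-1}$ and $h(x;z)=\max_l\,(h_l(z)+\langle h_l'(z),x-z\rangle)$. Since $t^{1+\nu}\le\rho^{\nu-1}t^2+\rho^{1+\nu}$ for $t\ge0$,

$$h(x;z)\le h(x)\le h(x;z)+\Lambda\|x-z\|^2+H\rho^{1+\nu}.$$

Take $x_0=v_0\in X$ and $\alpha_i=2/(i+2)$, and define

$$
\begin{aligned}
z_i&=(1-\alpha_i)x_i+\alpha_iv_i,\\
v_{i+1}&=\operatorname{argmin}_{v\in X}\big(h(v;z_i)+\alpha_i\Lambda\|v-v_i\|^2\big),\\
x_{i+1}&=(1-\alpha_i)x_i+\alpha_iv_{i+1}.
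\end{aligned}
$$

Convexity of $h(\cdot\,;z_i)$ gives

$$h(x_{i+1})\le(1-\alpha_i)h(x_i)+\alpha_i\big(h(v_{i+1};z_i)+\alpha_i\Lambda\|v_{i+1}-v_i\|^2\big)+H\rho^{1+\nu}.$$

Let $x_*$ minimize $h$ and put $e_i=h(x_i)-h(x_*)$. By strong convexity of the problem defining $v_{i+1}$,

$$e_{i+1}\le(1-\alpha_i)e_i+\alpha_i^2\Lambda\big(\|x_*-v_i\|^2-\|x_*-v_{i+1}\|^2\big)+H\rho^{1+\nu}.$$

Divide by $\alpha_i^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_i)\alpha_i^{-2}\le\alpha_{i-1}^{-2}$. We obtain $e_N\le36\Lambda N^{-2}+NH\rho^{1+\nu}=37HN^{-1/p}$. □

**PROPOSITION 3.1.** *There is an absolute constant $C$ such that $N(\varphi,\varepsilon)\le CW(\varphi,\varepsilon/2)$ for all admissible $\varphi$ and $0<\varepsilon\le1$.*

*Proof.* Take an $\varepsilon/2$-cover $(\ell_i)$. Apply Lemma 3.1 with $H=1+\lambda_i$ to $f+\lambda_if_1^+=\max(f,f+\lambda_if_1)$. It gives an $\varepsilon/2$-minimizer $x^i$, and one more call gives $L(x^i)$. Together this takes at most $C(2(1+\lambda_i)/\varepsilon)^p$ calls.

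Let $x_*$ minimize $L$, and choose $i$ such that $\ell_i\le\varphi+\varepsilon/2$ at $f_1^+(x_*)$. Then

$$L(x^i)\le f(x^i)+\ell_i(f_1^+(x^i))\le f(x_*)+\ell_i(f_1^+(x_*))+\varepsilon/2\le q+\varepsilon.$$

The best of the points $x^i$ and its value solve both tasks. □

## 4. A Family of Hard Problems

Let $0<\delta\le10^{-6}$ and let $Z=\{z_1,\dots,z_K\}$ be $\delta$-separated for $\Phi$. We construct convex problems whose Lagrangian has one valley for each $z_j$. The depth of the $j$th valley is hidden at the end of a chain of about $\eta(z_j)^{-p}$ directions.

Put

$$T_j=\lfloor(720\,\eta(z_j))^{-p}\rfloor,\qquad T=\sum_{j=1}^KT_j,\qquad \mu_j=\tfrac1{18}T_j^{-3/2},\qquad\kappa_j=\mu_j^{1+\nu}.$$

Since $\eta(z_j)\le10^{-6}$ and $1/2\le p\le2$,

$$T_j\ge20,\qquad T\ge\tfrac12\,720^{-2}\,V(Z). \tag{4.1}$$

Let $X=\Delta\times B$, with points $x=(u,w)$. Here $\Delta$ is the unit simplex with coordinates $u_0,\dots,u_K$, and $B$ is the unit ball of $(\mathbb R^d)^T$. The integer $d$ is chosen in Section 5. The diameter of $X$ is $\sqrt6$.

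Index the $T$ factors $\mathbb R^d$ by the pairs $(j,i)$ with $1\le j\le K$ and $1\le i\le T_j$. Let $v_{ji}$ be a vector of norm at most 1 in the factor $(j,i)$. These vectors are mutually orthogonal. Define

$$A_{ji}(x)=\mu_j^\nu\Big(\langle v_{ji},w\rangle+T_j^{-1/2}(2u_j-1)-3i\mu_j\Big),$$

$$b(x)=\frac1{10}\max\Big\{\sum_{j,i}\Big(\pi_{ji}A_{ji}(x)-\frac{\kappa_j}2\pi_{ji}^2\Big):\ \pi\ge0,\ \sum_{j,i}\pi_{ji}\le1\Big\}. \tag{4.2}$$

Denote the unique maximizer by $\pi(x)$. The weights $\kappa_j$ smooth each chain on its own scale.

**LEMMA 4.1.** *(1) The function $b$ is convex, nonnegative and differentiable, and its gradient satisfies (2.1).*

*(2) We have $\pi_{ji}(x)=0$ if $A_{ji}(x)\le0$, or if $A_{ji}(x)\le A_{ji'}(x)-\kappa_j$ for some $i'$. Deleting from (4.2) any indices with $\pi_{ji}(x)=0$ changes neither $b(x)$ nor $\nabla b(x)$.*

*(3) If $v_{jT_j}=0$ and $u_j\ge3/4$, then $b(x)\ge\eta(z_j)$.*

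*Proof.* (1) Convexity and nonnegativity are clear. Since the maximizer is unique, $b$ is differentiable and

$$10\nabla b(x)=\sum_{j,i}\pi_{ji}(x)\nabla A_{ji}. \tag{4.3}$$

Let $\omega=\pi(x)-\pi(x')$ and $e=\sum\omega_{ji}\nabla A_{ji}$. We may assume $e\ne0$. Adding the optimality inequalities for $\pi(x)$ and $\pi(x')$ gives

$$\sum\kappa_j\omega_{ji}^2\le\langle e,x-x'\rangle. \tag{4.4}$$

By orthogonality and the Cauchy–Schwarz inequality,

$$\|e\|^2\le\sum_{j,i}\mu_j^{2\nu}\omega_{ji}^2+\sum_j\frac{4\mu_j^{2\nu}}{T_j}\Big(\sum_i\omega_{ji}\Big)^2\le5\sum_{j,i}\kappa_j^\gamma\omega_{ji}^2,$$

where $\gamma=2\nu/(1+\nu)\in[0,1]$. Also $\sum\omega_{ji}^2\le2$. Hölder's inequality and (4.4) now give

$$\|e\|^2\le5\cdot2^{1-\gamma}\Big(\sum\kappa_j\omega_{ji}^2\Big)^\gamma\le10\big(\|e\|\,\|x-x'\|\big)^\gamma.$$

Hence $\|e\|\le10^{(1+\nu)/2}\|x-x'\|^\nu\le10\|x-x'\|^\nu$, which is (2.1) for $b$.

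(2) The optimality conditions give a number $\zeta\ge0$ such that $\pi_{ji}=(A_{ji}-\zeta)^+/\kappa_j$ for all $(j,i)$. Since $\pi_{ji'}\le1$, we have $\zeta\ge A_{ji'}-\kappa_j$. This proves the first claim. Deleting zero coordinates leaves the maximizer unchanged, so the second claim follows from (4.2) and (4.3).

(3) Putting all the weight in (4.2) on $(j,T_j)$, we get

$$10b(x)\ge\mu_j^\nu\Big(\tfrac12T_j^{-1/2}-3T_j\mu_j-\tfrac12\mu_j\Big)\ge\tfrac14\mu_j^\nu T_j^{-1/2}\ge\tfrac1{72}T_j^{-1/p}\ge10\,\eta(z_j).\qquad\square$$

Call $Z$ *anchored* if $0\notin Z$ and $Z\cup\{0\}$ is $\delta$-separated. Let $\theta=\delta/4$ if $Z$ is anchored, and $\theta=\delta$ otherwise. Put

$$f(x)=\theta u_0-\sum_{j=1}^Ku_j\Phi(z_j)+b(x),\qquad g(x)=\sum_{j=1}^Ku_jz_j+b(x)\mathbf 1. \tag{4.5}$$

At $u_0=1$, $w=0$ all $A_{ji}$ are negative, so $b=0$ and this point is feasible. By Lemma 4.1(1), the problem belongs to $\mathcal C^m$.

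Choose a unit vector $\xi_{ji}$ in each factor. Let $P_0$ be the problem (4.5) with $v_{ji}=\xi_{ji}$ for $i<T_j$ and $v_{jT_j}=0$ for all $j$. For $1\le J\le K$, let $P_J$ differ from $P_0$ only in that $v_{JT_J}=\xi_{JT_J}$.

**LEMMA 4.2.** *We have $q\ge\delta/4$ for $P_0$, and $q=0$ for $P_1,\dots,P_K$. If $Z$ is anchored, then $M=\delta/4$ for all these problems, and so $q=M$ for $P_0$.*

*Proof.* Note that $g\ge0$. In each of the problems, concavity of $\Phi$ gives

$$L(x)\ge\sum_{j=1}^Ku_j\big(b(x)+\Phi(z_j+b(x)\mathbf 1)-\Phi(z_j)\big)\ge0. \tag{4.6}$$

In $P_J$ take $u_J=1$ and $w=-T_J^{-1/2}\sum_i\xi_{Ji}$. All $A_{ji}$ are negative at this point, so $b=0$ and $L=0$. Thus $q=0$.

Now consider $P_0$. If $u_j\ge3/4$ for some $j\ge1$, then (4.6), Lemma 4.1(3) and (2.3) give $L(x)\ge3\delta/4$. Suppose instead that $u_j<3/4$ for all $j\ge1$. The function $\Phi$ is nondecreasing and is the infimum of its affine majorants $\ell$. Since $b\ge0$,

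$$L(x)\ge\inf_\ell\Big\{u_0\big(\theta+\ell(0)\big)+\sum_{j=1}^Ku_j\big(\ell(z_j)-\Phi(z_j)\big)\Big\}.$$

Fix $\ell$. The coefficients of $u_0,\dots,u_K$ are nonnegative, and that of $u_0$ is at least $\delta/4$. If those of $u_1,\dots,u_K$ are all at least $\delta$, the expression is at least $\delta/4$. Otherwise exactly one of them, say that of $u_j$, is less than $\delta$. In that case $\theta+\ell(0)\ge\delta$, either because $\theta=\delta$ or because $Z$ is anchored. The expression is then at least $(1-u_j)\delta\ge\delta/4$.

Finally, let $Z$ be anchored. In each problem $g(x)\le0$ forces $u_0=1$ and $b(x)=0$. Hence $M=\theta=\delta/4$. □

## 5. The Lower Bound

**PROPOSITION 5.1.** *There is an absolute constant $c>0$ with the following property. If $0<\delta\le10^{-6}$ and $Z$ is $\delta$-separated for $\Phi$, then*

$$N(\Phi,\delta/10)\ge cV(Z).$$

*If $Z$ is anchored, then $cV(Z)$ calls are also needed to distinguish $q=M$ from $q\le M-\delta/4$ with probability $2/3$, even when $M$ is given.*

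*Proof.* By (4.1), it suffices to rule out a method that makes at most $T/20$ calls. If its output is a point, add a call at that point. There are then at most $T/10$ calls. Choose the $\xi_{ji}$ independently, each with independent equiprobable coordinates $\pm d^{-1/2}$ in its own factor.

We first define a *reference run* of the method. It keeps counters $n_1,\dots,n_K$, initially zero. At a call $x=(u,w)$, at most one $j\ge1$ has $u_j>1/2$. If there is one, increase $n_j$ by 1. Then answer as for $P_0$, but with all indices $(j,i)$ such that $i>n_j$ deleted from (4.2).

Let $E$ be the event that, at every call of the reference run,

$$|\langle\xi_{ji},w\rangle|\le\mu_j\quad\text{whenever $i$ exceeds the value of $n_j$ before that call}. \tag{5.1}$$

Fix $(j,i)$, and condition on the other vectors and on the random choices of the method. No answer depends on $\xi_{ji}$ until $n_j$ reaches $i$. So the calls at which (5.1) concerns $(j,i)$ are now fixed. By Hoeffding's inequality, each of them violates (5.1) with probability at most $2\exp(-d\mu_j^2/2)$. A union bound gives $\Pr(E)\ge9/10$ for a suitable $d=O(T^3\log T)$.

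We claim that on $E$ the reference answers are the true answers for $P_0$, and also for every $P_J$ such that the final value of $n_J$ is less than $T_J$. In each of these problems the retained functions $A_{ji}$ are those of $P_0$. Moreover (5.1) holds with $v_{ji}$ in place of $\xi_{ji}$. Consider a call and a deleted index $(j,i)$.

- If $u_j\le1/2$, then $A_{ji}(x)\le\kappa_j(1-3i)<0$.
- If $u_j>1/2$, let $n_j$ be the updated counter. Then (5.1) applies to both $n_j$ and $i>n_j$, so $A_{ji}(x)\le A_{jn_j}(x)+2\kappa_j-3\kappa_j$.

In both cases $\pi_{ji}(x)=0$, and the claim follows from Lemma 4.1(2).

Now choose $J$, independently of everything else, with $\Pr(J=j)=T_j/T$. Given the reference run, the probability that the final $n_J$ is at least $T_J$ equals

$$\sum_{j:\,n_j\ge T_j}\frac{T_j}T\le\frac1T\sum_jn_j\le\frac1{10}.$$

Thus the runs on $P_0$ and $P_J$, made with the same random choices, coincide with probability at least $4/5$.

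When they coincide, Lemma 4.2 shows that the method is wrong on at least one of the two problems. In task (A), the output point has the same value $L\ge\delta/4$ in both, while $q=0$ for $P_J$. In task (B), no number is within $\delta/10$ of both values of $q$. In the decision problem, $M$ is the same and the correct answers differ. But a method with success probability $2/3$ is right on both problems with probability at least $1/3>1/5$. This is a contradiction. □

We can now state the main result.

**THEOREM 5.1.** *There are absolute constants $c,C>0$ such that, for all $\nu\in[0,1]$, all admissible $\varphi$ and all $0<\varepsilon\le10^{-7}$,*

$$c\,W(\varphi,10\varepsilon)\le N(\varphi,\varepsilon)\le C\,W(\varphi,\varepsilon/2).$$

*Proof.* The upper bound is Proposition 3.1. For the lower bound, combine Propositions 2.1 and 5.1 with $\delta=10\varepsilon$. □

**REMARK 5.1.** The hard problems have dimension $O(T^4\log T)$. We make no claim about the order of complexity in a fixed dimension.

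**REMARK 5.2.** Condition (2.1) does not restrict the linear terms in (4.5), but their size is not the source of difficulty. For $m=1$ and $Z\subset[0,1]$, adjoin to $x$ the two coordinates $\sum u_jz_j$ and $(\theta u_0-\sum u_j\varphi(z_j))/(1+\varphi(1))$. The diameter stays below 3. In these coordinates the gradients of $f$ and $f_1$ have norm at most $2+\varphi(1)$, and the proof is unchanged.

## 6. Power Augmenting Functions

We write $\asymp$ for equality up to positive constant factors, for all sufficiently small accuracies. In this section the factors may depend on $k,\nu,y,r$.

**THEOREM 6.1.** *Let $0<k<1$, $y\ge0$, $r>0$, and let $\varphi$ be given by (2.2) with $\sigma(t)=t^k$. Then*

$$N(\varphi,\varepsilon)\asymp R_k(\varepsilon),$$

*where $R_k$ is defined in (1.1). The same order of calls is necessary and sufficient to distinguish, with $M$ given, the case where $(y,r)$ is exact from the case $q\le M-\varepsilon$.*

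*Proof.* For an integer $K\ge2$ put $t_j=(j/K)^{2/k}$, $0\le j\le K$. By homogeneity,

$$\Gamma(t_j,t_{j+1})=r\gamma_jK^{-2},$$

where $\gamma_j>0$ is the largest difference between $t^k$ and its chord on $[j^{2/k},(j+1)^{2/k}]$. On an interval of length $h$, such a difference lies between $h^2/8$ times the minimum and $h^2/8$ times the maximum of the absolute second derivative. Hence $\gamma_j\to(1-k)/(2k)$. So there are $a,a'>0$, independent of $j$ and $K$, with

$$aK^{-2}\le\Gamma(t_j,t_{j+1})\le a'K^{-2}.$$

The chord over $[t_j,t_{j+1}]$ has slope

$$\lambda_j=y+rK^{2/k-2}\frac{2j+1}{(j+1)^{2/k}-j^{2/k}}.$$

Therefore $(1+\lambda_j)^p\asymp(K/(j+1))^\beta$ uniformly in $0\le j<K$, where $\beta=p(2/k-2)$.

For $K=\lceil\sqrt{a'/\delta}\,\rceil$, the raised chords and the constant $\varphi(1)$ form a $\delta$-cover. Hence

$$W(\varphi,\delta)\le C\delta^{-p}\sum_{j=1}^K(K/j)^\beta. \tag{6.1}$$

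For $K=\lfloor\sqrt{a/\delta}\rfloor$, the set $Z=\{t_1,\dots,t_{K-1}\}$ is anchored by Lemma 2.1(3), and Lemma 2.1(2) gives

$$V(Z)\ge\sum_{j=1}^{K-1}\Big(\frac{1+\lambda_j}\delta\Big)^p\ge c\,\delta^{-p}\sum_{j=2}^K(K/j)^\beta. \tag{6.2}$$

The last sums in (6.1) and (6.2) have order $K$ if $\beta<1$, order $K\log K$ if $\beta=1$, and order $K^\beta$ if $\beta>1$. Now $\beta$ decreases in $k$ and equals 1 at $k=2p/(2p+1)=k_*$. Since $K\asymp\delta^{-1/2}$ and $p+\beta/2=p/k$, both bounds have order $R_k(\delta)$. Propositions 3.1 and 5.1 give the first assertion.

For the second, the lower bound is Proposition 5.1 with $\delta=4\varepsilon$. The upper bound follows by computing $q$ to within $\varepsilon/3$. □

**REMARK 6.1.** For the sharp function, $k=1$, two lines cover $\varphi$ exactly, and Theorem 5.1 gives $N\asymp\varepsilon^{-p}$. So the exponent jumps by $1/2$ as soon as $k<1$, and then stays constant down to $k_*$. For smooth problems the order is $\varepsilon^{-1/2}$ at $k=1$, it is $\varepsilon^{-1}$ for $1/2<k<1$, and it is $\varepsilon^{-1}\log(1/\varepsilon)$ at $k=1/2$.

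**REMARK 6.2.** Truncation of the constraint plays no role in the lower bound of Theorem 6.1. Keeping only the points $t_j\le1/2$ loses a constant factor in (6.2). Since $b\le1/5$ on $X$, the hard problems then satisfy $0\le f_1<1$.

**REMARK 6.3.** Suppose $M$ is known, as the step-size rule of [5, Theorem 8.4] assumes. Lemma 3.1, applied to $\max(f-M,\ \varepsilon^{1-1/k}f_1)$, finds a point with $f\le M+\varepsilon$ and $(f_1^+)^k\le\varepsilon$ in $O(\varepsilon^{-p/k})$ calls. For $k_*\le k<1$ this is $o(R_k(\varepsilon))$. In the worst case, therefore, one iteration of the supergradient method, or one test of exactness, costs more than solving the original problem to this accuracy.

## 7. The Cheapest Augmenting Function of a Given Strength

Let $\sigma,\tilde\sigma\in\mathcal S$. We say that $\tilde\sigma$ is *at least as strong as* $\sigma$ if every problem in $\mathcal C^1$ that has an exact parameter for $\sigma$ has one for $\tilde\sigma$. We look for the cheapest such $\tilde\sigma$. Put

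$$\tau(\varepsilon)=\min\{t:\sigma(t)=\varepsilon\},\qquad0<\varepsilon\le1,$$

$$\hat\sigma(t)=\inf_{i=0,1,\dots}(a_i+2^it),\qquad a_i=\max_{0\le s\le1}(\sigma(s)-2^is).$$

The function $\hat\sigma$ is piecewise linear away from the origin. Approximating concave costs by geometrically spaced tangents is a standard device (see, for example, [8]). The lower bound shows that here it is optimal.

**THEOREM 7.1.** *Let $\sigma\in\mathcal S$, $y\ge0$, $r>0$.*

*(1) We have $\hat\sigma\in\mathcal S$ and $\sigma\le\hat\sigma\le2\sigma$, so the same problems have exact parameters for $\sigma$ and for $\hat\sigma$. The function $\hat\varphi$ obtained from $\hat\sigma$ by (2.2) satisfies*

$$N(\hat\varphi,\varepsilon)\le C\,\tau\big(\varepsilon/(2r)\big)^{-p}.$$

*(2) If $\tilde\sigma\in\mathcal S$ is at least as strong as $\sigma$, then the corresponding $\tilde\varphi$ satisfies*

$$N(\tilde\varphi,\varepsilon)\ge c\,\tau(C\varepsilon)^{-p}.$$

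*Both bounds hold for all sufficiently small $\varepsilon$, with $c,C>0$ independent of $\varepsilon$.*

*Proof.* (1) Clearly $\hat\sigma$ is concave, nondecreasing and at least $\sigma$. Let $t\in(0,1]$ and let $\lambda\ge0$ be the left derivative of $\sigma$ at $t$. Take the least $i\ge0$ with $2^i\ge\lambda$. Then $a_i\le\sigma(t)-\lambda t$. Since $\lambda t\le\sigma(t)$ and $t\le\sigma(t)$,

$$\hat\sigma(t)\le\sigma(t)+(2^i-\lambda)t\le\sigma(t)+\max(\lambda,1)\,t\le2\sigma(t).$$

It follows that $\hat\sigma(0)=0$ and that $\hat\sigma$ is continuous at 0. Thus $\hat\sigma\in\mathcal S$.

Put $e=\varepsilon/(2r)$ and note that $e/\tau(e)\ge1$. Choose $I\ge0$ with $e/\tau(e)\le2^I\le2e/\tau(e)$. We have $\sigma(t)\le e$ for $t\le\tau(e)$, and $\sigma(t)\le2^It$ for $t\ge\tau(e)$ by concavity. Hence $a_I\le e$. For $i>I$ it follows that $a_i+2^it\ge2^It\ge a_I+2^It-e$.

So the lines $yt+r(a_i+2^it)$, $0\le i\le I$, and the constant $\hat\varphi(1)$ form an $\varepsilon/2$-cover of $\hat\varphi$. Summing a geometric progression, we get

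$$W(\hat\varphi,\varepsilon/2)=O\big((2^I/\varepsilon)^p\big)=O\big(\tau(e)^{-p}\big).$$

Now apply Proposition 3.1.

(2) Consider the problem with

$$X=\{(s,t):0\le t\le1,\ 0\le s\le\sigma(t)/\sigma(1)\},\qquad f=-s,\qquad f_1=t.$$

It belongs to $\mathcal C^1$, its value is 0, and $(0,1)$ is exact for $\sigma$. So some $(y',r')$ is exact for $\tilde\sigma$, which gives $y't+r'\tilde\sigma(t)\ge\sigma(t)/\sigma(1)$ on $[0,1]$. As $t\le\tilde\sigma(t)$, we obtain $\tilde\sigma\ge a\sigma$ for some $a>0$.

Apply Proposition 5.1 to $\tilde\varphi$ with $Z=\{0\}$ and $\delta=10\varepsilon$. By (2.3), $ra\,\sigma(\eta(0))<\delta$. Hence $\eta(0)\le\tau(\delta/(ra))$, and the bound follows. □

**COROLLARY 7.1.** *Let $0<k<1$, $y\ge0$, $r>0$. Among the functions in $\mathcal S$ that are at least as strong as $\sigma_k$, the least order of complexity is $\varepsilon^{-p/k}$, and $\hat\sigma_k$ attains it. The function $\sigma_k$ itself attains it if and only if $k<4/(5+3\nu)$.*

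*Proof.* Here $\tau(\varepsilon)=\varepsilon^{1/k}$. Compare Theorems 6.1 and 7.1. □

## 8. One Constraint Versus Several

A problem with $m$ constraints can be treated through the single constraint $\max_lg_l\le0$, as in [5], or by penalizing each constraint separately. Since

$$\varphi\big(\max_lg_l^+\big)\le\sum_l\varphi(g_l^+)\le m\,\varphi\big(\max_lg_l^+\big),$$

the two Lagrangians have exact parameters for the same problems. Their costs are different.

**THEOREM 8.1.** *Let $\varphi$ be as in Theorem 6.1. On $\mathcal C^m$, tasks (A) and (B) have complexity*

*(1) of order $R_k(\varepsilon)$ for $f+\varphi(\max_lg_l^+)$, with constants independent of $m$;*

*(2) of order $\varepsilon^{-(m-1)/2}R_k(\varepsilon)$ for $f+\sum_l\varphi(g_l^+)$, for each fixed $m$.*

*Proof.* (1) For the lower bound take all $g_l$ equal. For the upper bound repeat the proof of Proposition 3.1 with $\max(f,f+\lambda_ig_1,\dots,f+\lambda_ig_m)$.

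(2) Take the cover used in (6.1) with $\delta=\varepsilon/(2m)$. It has $O(\varepsilon^{-1/2})$ lines. For each $m$-tuple $(\lambda^1,\dots,\lambda^m)$ of its slopes, minimize $f+\sum_l\lambda^lg_l^+$ to accuracy $\varepsilon/2$. This function is a maximum of $2^m$ functions to which Lemma 3.1 applies with $H=1+\sum_l\lambda^l$. As in Proposition 3.1, the best point found is an $\varepsilon$-minimizer. Since $H^p\le m^p\sum_l(1+\lambda^l)^p$, the total number of calls is $O(\varepsilon^{-(m-1)/2}R_k(\varepsilon))$.

For the lower bound, let $\Phi(z)=\sum_l\varphi(z^l)$ for $z=(z^1,\dots,z^m)$, and let $Z$ be the set in (6.2) with $\delta=10\varepsilon$. Every affine majorant of $\Phi$ can be written as $\sum_l\ell_l(z^l)$ with affine $\ell_l\ge\varphi$. If it is less than $\Phi+\delta$ at two points of $Z^m$, then some $\ell_l$ is less than $\varphi+\delta$ at two points of $Z$, which is impossible. Thus $Z^m$ is $\delta$-separated for $\Phi$.

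By (2.3), $\eta(z)$ for $\Phi$ is at most $\eta(z^1)$ for $\varphi$. Hence $V(Z^m)\ge|Z|^{m-1}V(Z)$. Since $|Z|\asymp\varepsilon^{-1/2}$, Proposition 5.1 completes the proof. □
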